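\documentclass{article}

\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\g}{\bm{g}}
\newcommand{\s}{\bm{s}}
\newcommand{\w}{\bm{w}}
\newcommand{\uu}{\bm{u}}
\newcommand{\tht}{\bm{\theta}}
\newcommand{\D}{\bm{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diam}{diam}

\title{A Mean Value Proof of the Exact-Form Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
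Online gradient descent competes with fixed actions, and also with every
feasible deviation whose displacement is the gradient of a smooth potential.
This bound is the main theorem of Soleymani, Farina and Jaillet on exact-form
regret. We prove it in a single display, with the same constant and on every
closed convex set, by applying the mean value theorem once per step. A second
short argument gives their bounds for mirror descent and
follow-the-regularized-leader together, with equal or smaller constants. The
shorter proofs also need fewer hypotheses. For constrained mirror descent, the
$O(\sqrt T)$ rate requires no Lipschitz condition on the deviation or on the
mirror map, and on a convex body a continuously differentiable potential is
enough for sublinear regret.
\end{abstract}

\section{Introduction}

The classical guarantee for online gradient descent (OGD) compares its iterates
with one fixed point of the action set $K$ \citep{zinkevich}. A stronger test
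lets the comparator depend on the action played, through a deviation
$\phi\colon K\to K$ \citep{greenwald}.

\citet{ahunbay} and \citet{cai} found that OGD passes many such tests, and
\citet{sfj} organized these results around exactness of the displacement. Their
main theorem (Theorem~4.1 there) states that if $\x-\phi(\x)=\nabla\Psi(\x)$ and
$\nabla\Psi$ is $L$-Lipschitz, then OGD with step size $\eta$ satisfies
\begin{equation}\label{eq:main}
  \sum_{t=1}^T\ip{\g_t}{\x_t-\phi(\x_t)}
  \le\frac{\Psi(\x_1)-\Psi(\x_{T+1})}{\eta}+L\eta\sum_{t=1}^T\norm{\g_t}^2
\end{equation}
for all loss vectors $\g_t$. They prove analogues for mirror descent and
follow-the-regularized-leader (FTRL), and show that nonzero circulation allows
linear regret.

In this paper, we derive \eqref{eq:main} from the mean value theorem. A step of
OGD has two legs. It goes from $\x$ to an unprojected point, and from there to
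the next iterate $\x^+$. The change in $\Psi$ is the inner product of the whole
step with one vector $\nabla\Psi(\z)$, where $\z$ lies between $\x$ and $\x^+$.
On the first leg we replace $\z$ by $\x$, which produces the regret. On the
second we replace $\z$ by $\x^+$, which produces a nonpositive term. The two
replacements together move $\z$ by exactly one step length, and this gives the
constant $L$.

For mirror descent and FTRL, the hypothesis is a one-sided curvature bound on
the potential. Here we test the optimality condition of the update at
$\phi(\x)$. The boundary error and the curvature error are then controlled
together by the stability term familiar from external regret.

\paragraph{Contributions relative to prior work.}
The proof of \eqref{eq:main} by \citet{sfj} is already elementary. It splits the
regret of a round into two terms and estimates them by different methods. One
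goes through the quadratic upper bound for smooth functions and
nonexpansiveness. The other goes through a normal-cone sign, a Lipschitz
estimate, a bound on a sum of two squares, and Young's inequality. Each
contributes $L/2$. We keep their sign observation and replace the two estimates
by one, which needs neither the quadratic upper bound nor Young's inequality
(Theorem~\ref{thm:ogd}).

Theorem~\ref{thm:md} replaces their three separate proofs for mirror descent and
FTRL. Its first part and Proposition~\ref{prop:cont} show that the Lipschitz and
curvature assumptions can be dropped, which answers part of the first question
in their conclusion. For completeness, Theorem~\ref{thm:loop} gives the
circulation converse for all three algorithms. That construction is theirs, and
we claim nothing new for it. We do not revisit their results on proximal
representation or on equilibria.

\section{Related Work}

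Besides the direct proof of \citet{sfj}, we know of two routes to bounds like
\eqref{eq:main}. \citet{ahunbay} introduced regret against gradient fields that
point into the action set, together with the telescoping of their potentials.
The February 2025 version of that paper joins the iterates by curves of
projected partial steps and analyzes these curves under conditions on the
boundary of $K$. For later versions we rely on the accounts of \citet{cai} and
\citet{sfj}. They report that the analysis extends to general convex sets, and
that it yields similar bounds and a circulation lower bound through tangent
projections. Our proof uses no such curves or projections.

\citet{cai} give a very short proof that OGD has low regret against proximal
maps, with the Moreau envelope as the potential, and they extend it to mirror
descent. To apply their theorem to an exact-form deviation, one must first
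represent some interpolation $(1-\alpha)I+\alpha\phi$, with $\alpha\le1$, as a
proximal map \citep[Theorem~6.2]{sfj}. The coefficient obtained in place of $L$
is then $1/(2\alpha)\ge1/2$, so this route does not give \eqref{eq:main} when
$L<1/2$. Using $\phi(\x_t)$ as the comparator in the usual one-step inequality is
their idea. Theorem~\ref{thm:md}(i) is the counterpart of their bound, obtained
without a proximal representation.

The stability estimate in Section~\ref{sec:md} is standard \citep{beck,orabona},
and \citet{jkm} earlier analyzed mirror descent and dual averaging as one family.
The interior-ball estimate in Appendix~\ref{app:cont} is a discrete form of a
classical device for reflected processes in convex domains \citep{tanaka}. None
of these results is used as a black box.

\section{Setting and Notation}

The action set $K\subseteq\mathbb R^d$ is nonempty, closed and convex, and the
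step size $\eta>0$ is constant. In round $t$ the learner plays $\x_t\in K$ and
receives an arbitrary loss vector $\g_t$. The displacement and the regret of a
deviation $\phi\colon K\to K$ are
\[
  \D(\x):=\x-\phi(\x),\qquad
  \Reg_T(\phi):=\sum_{t=1}^T\ip{\g_t}{\D(\x_t)}.
\]

\begin{definition}[Exact-form deviation]
A deviation is \emph{exact-form with potential $\Psi$} if $\Psi$ is
differentiable near $K$ and $\D=\nabla\Psi$ on $K$.
\end{definition}

For OGD the norm is Euclidean. The only fact we need about the projection
$\x^+=\Pi_K(\y)$ is its first-order optimality condition,
\begin{equation}\label{eq:proj}
  \ip{\x^+-\y}{\x^+-\uu}\le0\qquad(\uu\in K).
\end{equation}
For mirror descent and FTRL, $\norm{\cdot}$ is any norm and $\norm{\cdot}_*$ is
its dual. We write $R^*$ for the convex conjugate of $R$, and
$D_A(\y,\x):=A(\y)-A(\x)-\ip{\nabla A(\x)}{\y-\x}$ for the Bregman divergence
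of a differentiable function $A$.

Theorems~\ref{thm:ogd} and~\ref{thm:md} are proved where they are stated. The
other two proofs are in Appendix~\ref{app:proofs}.

\section{One Mean Value Point Bounds Exact-form Regret}\label{sec:ogd}

OGD starts at $\x_1\in K$ and sets $\x_{t+1}:=\Pi_K(\x_t-\eta\g_t)$. In the next
theorem, $K$ may be unbounded or have empty interior, and the Lipschitz condition
is imposed only on $K$.

\begin{theorem}\label{thm:ogd}
Let $\phi\colon K\to K$ be exact-form with potential $\Psi$, and let
$\D=\nabla\Psi$ be $L$-Lipschitz on $K$. For all $\g_1,\dots,\g_T$, the iterates
of OGD satisfy
\[
  \Reg_T(\phi)\le\frac{\Psi(\x_1)-\Psi(\x_{T+1})}{\eta}
  +L\eta\sum_{t=1}^T\norm{\g_t}^2 .
\]
\end{theorem}

\begin{proof}
Write $\x=\x_t$, $\x^+=\x_{t+1}$, $\y=\x-\eta\g_t$ and $\rho=\eta\norm{\g_t}$.
At $\uu=\x$, condition \eqref{eq:proj} says that the (possibly degenerate)
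triangle $\x,\y,\x^+$ is right or obtuse at $\x^+$, so no side is longer than
$\norm{\y-\x}=\rho$. At $\uu=\phi(\x^+)$, it says that
$\ip{\D(\x^+)}{\x^+-\y}\le0$. The mean value theorem gives a point $\z$ on the
segment $[\x,\x^+]\subseteq K$ such that
\begin{align*}
  \Psi(\x^+)-\Psi(\x)
  &=\ip{\D(\z)}{\y-\x}+\ip{\D(\z)}{\x^+-\y}\\
  &\le\ip{\D(\x)}{\y-\x}+\ip{\D(\x^+)}{\x^+-\y}
     +L\rho\bigl(\norm{\z-\x}+\norm{\z-\x^+}\bigr)\\
  &\le-\eta\ip{\g_t}{\D(\x)}+L\rho^2 .
\end{align*}
The second line is Cauchy--Schwarz with the Lipschitz condition, and its last
factor equals $\norm{\x^+-\x}\le\rho$. Sum over $t$ and divide by $\eta$.
\end{proof}

Substituting the step size gives the uniform bound of
\citet[Corollaries~4.2 and~4.3]{sfj}.

\begin{corollary}
Let $B,L,G>0$, $\norm{\g_t}\le G$ and $\eta=\sqrt{B/(LG^2T)}$. Then
$\Reg_T(\phi)\le2G\sqrt{LBT}$ simultaneously for all $\phi$ as in
Theorem~\ref{thm:ogd} with $\sup_K\Psi-\inf_K\Psi\le B$.
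\end{corollary}

\section{Mirror Descent and FTRL Share One Proof}\label{sec:md}

\citet{sfj} treat three regularized settings. In each, the action $\x_t$ comes
with a dual state $\tht_t$.
\begin{itemize}[leftmargin=*]
\item \emph{Constrained mirror descent.} The regularizer $R$ is differentiable
near $K$ and $m$-strongly convex on $K$. The point $\x_{t+1}$ minimizes
$\eta\ip{\g_t}{\cdot}+D_R(\cdot,\x_t)$ over $K$, and $\tht_t:=\nabla R(\x_t)$.
OGD is the case $R=\frac12\norm{\cdot}_2^2$.
\item \emph{Legendre mirror descent.} The update and the dual state are the same,
and the ambient space is the affine hull of $K$. Now $R$ is a Legendre function
with $\overline{\dom R}=K$. It is $m$-strongly convex on the interior of $K$,
where the iterates stay.
\item \emph{FTRL.} The function $R$ is proper, closed and convex,
$\overline{\dom R}=K$, and $R^*$ is finite and differentiable. For some
$\sigma>0$ and $r>1$, we have
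$R(\y)\ge R(\x)+\ip{\tht}{\y-\x}+\frac\sigma r\norm{\y-\x}^r$ whenever
$\tht\in\partial R(\x)$. The update is $\tht_{t+1}:=\tht_t-\eta\g_t$, and
$\x_t:=\nabla R^*(\tht_t)$, so that $\tht_t\in\partial R(\x_t)$.
\end{itemize}
Put $(\sigma,r):=(m,2)$ for mirror descent, and let $q:=r/(r-1)$. With
$\w_t:=\eta\g_t+\tht_{t+1}-\tht_t$, all three settings satisfy
\begin{align}
  &R(\x_j)\ge R(\x_i)+\ip{\tht_i}{\x_j-\x_i}+\tfrac\sigma r\norm{\x_j-\x_i}^r
  &&\text{for all }i,j,\label{eq:conv}\\
  &\ip{\w_t}{\x_{t+1}-\uu}\le0&&\text{for all }\uu\in K.\label{eq:opt}
\end{align}
Indeed, for mirror descent $\w_t$ is the gradient of the objective at its
minimizer. It vanishes in the Legendre setting because the minimizer is interior,
and it vanishes for FTRL by definition.

The curvature of the potential is measured against
\[
  a_t:=R(\x_t)-R(\x_{t+1})-\ip{\tht_{t+1}}{\x_t-\x_{t+1}}\ge0 .
\]
For mirror descent, $a_t=D_R(\x_t,\x_{t+1})$. In the last two settings,
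substituting $R^*(\tht_i)=\ip{\tht_i}{\x_i}-R(\x_i)$ and
$\nabla R^*(\tht_i)=\x_i$ shows that $a_t=D_{R^*}(\tht_{t+1},\tht_t)$. Thus
\eqref{eq:hyp} below is the exactness and relative-smoothness hypothesis of
\citet{sfj} in each setting, required only along the trajectory.

\begin{theorem}\label{thm:md}
Let $\phi$ map the iterates into $K$. Suppose that a differentiable function
$\Psi$ and a constant $L\ge0$ satisfy
\begin{equation}\label{eq:hyp}
  \D(\x_t)=\nabla\Psi(\tht_t),\qquad D_\Psi(\tht_{t+1},\tht_t)\le La_t
  \qquad(1\le t\le T).
\end{equation}
Set
\[
  P:=\frac{\Psi(\tht_1)-\Psi(\tht_{T+1})}{\eta},\qquad
  S:=\frac{\eta^{q-1}}{q\sigma^{q-1}}\sum_{t=1}^T\norm{\g_t}_*^q .
\]
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item In all three settings, $\Reg_T(\phi)\le P+\max\{L,1\}\,S$.
\item For Legendre mirror descent and for FTRL, $\Reg_T(\phi)\le P+LS$.
\item For constrained mirror descent, if $\D$ is $L_\phi$-Lipschitz and
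$\omega_R$ is the modulus of continuity of $\nabla R$ on $K$, then
\[
  \Reg_T(\phi)\le P+LS+\frac{L_\phi}{m}\sum_{t=1}^T\norm{\g_t}_*
  \Bigl[\eta\norm{\g_t}_*+\omega_R\Bigl(\frac\eta m\norm{\g_t}_*\Bigr)\Bigr].
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\eta\g_t=\tht_t-\tht_{t+1}+\w_t$, hypothesis \eqref{eq:hyp} reads
\begin{equation}\label{eq:step}
  \eta\ip{\g_t}{\D(\x_t)}
  \le\Psi(\tht_t)-\Psi(\tht_{t+1})+La_t+\ip{\w_t}{\D(\x_t)} .
\end{equation}
Let $\s_t:=\x_t-\x_{t+1}$ and $b_t:=\ip{\w_t}{\s_t}$. Then $b_t\ge0$, by
\eqref{eq:opt} at $\uu=\x_t$. Using \eqref{eq:conv} and then maximizing over
$\norm{\s_t}$, we get
\[
  a_t+b_t=R(\x_t)-R(\x_{t+1})+\ip{\eta\g_t-\tht_t}{\s_t}
  \le\eta\norm{\g_t}_*\norm{\s_t}-\frac\sigma r\norm{\s_t}^r
  \le\frac{\eta^q\norm{\g_t}_*^q}{q\sigma^{q-1}} .
\]
Hence $\sum_ta_t\le\sum_t(a_t+b_t)\le\eta S$. Each part now follows by bounding
the last term of \eqref{eq:step} and summing. For (i), that term is at most
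$b_t$, by \eqref{eq:opt} at $\uu=\phi(\x_t)$. For (ii), it is zero. For (iii), it
is at most
$\ip{\w_t}{\D(\x_t)-\D(\x_{t+1})}\le L_\phi\norm{\w_t}_*\norm{\s_t}$, by
\eqref{eq:opt} at $\uu=\phi(\x_{t+1})$. Here
$\norm{\w_t}_*\le\eta\norm{\g_t}_*+\omega_R(\norm{\s_t})$, and
\begin{equation}\label{eq:len}
  \norm{\s_t}\le\eta\norm{\g_t}_*/m
\end{equation}
because
$m\norm{\s_t}^2\le\ip{\tht_t-\tht_{t+1}}{\s_t}=\eta\ip{\g_t}{\s_t}-b_t$.
\end{proof}

Part (ii) gives Theorems~8.4 and~9.3 of \citet{sfj}, and part (iii) gives their
Theorem~8.9. For mirror descent, $S=\frac{\eta}{2m}\sum_t\norm{\g_t}_*^2$, so
their coefficient $L/m$ is halved.

\begin{remark}
The boundary estimate in (iii) is the one used by \citet{sfj}. We need it only to
match their constants when $L+L_\phi<1/2$, since otherwise (i) already implies
their Theorem~8.9. For bounded losses, a bounded potential and $\eta=T^{-1/2}$,
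part (i) gives mirror descent $O(\sqrt T)$ regret. Their Corollary~8.10 reaches
this rate when both $\D$ and $\nabla R$ are Lipschitz.
\end{remark}

If no rate is required, the mean value argument of Section~\ref{sec:ogd} removes
the curvature hypothesis as well.

\begin{proposition}\label{prop:cont}
Let $K$ be compact, $\norm{\g_t}_*\le G$ and $\eta=T^{-1/2}$. Consider either
OGD, or constrained mirror descent where $K$ has nonempty interior and $\nabla R$
is continuous on $K$. Let $\phi\colon K\to K$ satisfy
$\D=\nabla\Psi\circ\nabla R$ on $K$, where $\Psi$ is $C^1$ near the convex hull
of $\nabla R(K)$. Then $\Reg_T(\phi)\le o(T)$, uniformly over loss sequences.
\end{proposition}

The proof is in Appendix~\ref{app:cont}.

\section{A Loop with Circulation Defeats All Three Algorithms}\label{sec:loop}

The converse rests on the adversary's ability to prescribe the states. A
\emph{loop of states} is a pair of closed curves $(\gamma,\vartheta)$ on $[0,1]$,
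with $\gamma$ in $K$ and $\vartheta$ piecewise $C^1$. We require
$\vartheta=\nabla R\circ\gamma$ for mirror descent, including OGD, and
$\gamma=\nabla R^*\circ\vartheta$ for FTRL. In this section FTRL needs no uniform
convexity. It suffices that $R^*$ be differentiable on
$\Theta:=\operatorname{int}\dom R^*$ and that $\vartheta$ lie in $\Theta$. The
following statement contains Theorems~7.3, 8.11 and~9.5 of \citet{sfj}.

\begin{theorem}\label{thm:loop}
Let $\D$ be any vector field on $K$, and let $(\gamma,\vartheta)$ be a loop of
states such that $\D\circ\gamma$ is continuous and, in one of the two
orientations,
\[
  c_0:=-\int_0^1\ip{\vartheta'(\tau)}{\D(\gamma(\tau))}\,\mathrm d\tau>0 .
\]
Let $\Lambda:=\sup\norm{\vartheta'}_*$ and $G>0$. For all sufficiently small
$\eta$ and all $T$, some losses with $\norm{\g_t}_*\le G$ make the algorithm
started at $(\gamma(0),\vartheta(0))$ satisfy
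\[
  \sum_{t=1}^T\ip{\g_t}{\D(\x_t)}\ge\frac{c_0G}{4\Lambda}\,T-\frac{c_0}{2\eta}.
\]
For OGD and FTRL, if the field is a continuous function of the dual state, any
other initial state lowers this bound by at most $O(1/\eta)$.
\end{theorem}

The proof is in Appendix~\ref{app:loop}.

\section{Conclusion}

The exact-form regret bound for OGD follows from the projection inequality and
one mean value point per step. For mirror descent and FTRL, the error terms are
governed by the usual stability estimate. Two questions remain. We do not know
the best coefficient in \eqref{eq:main} when $L<1$, while for $L\ge1$
Theorem~\ref{thm:md}(i) lowers it to $L/2$. Also, Proposition~\ref{prop:cont}
still needs a potential on the convex hull of $\nabla R(K)$. It would be natural
to assume only that the circulation vanishes on all loops of states.

\appendix

\section{Remaining Proofs}\label{app:proofs}

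\subsection{Proof for Section~\ref{sec:md}}\label{app:cont}

\begin{proof}[Proof of Proposition~\ref{prop:cont}]
The convex hull of $\nabla R(K)$ is compact. On it, $\Psi$ has finite oscillation
$B$ and $\nabla\Psi$ is uniformly continuous. By \eqref{eq:len},
$\norm{\tht_{t+1}-\tht_t}_*\le\omega_R(\eta G/m)$. Hence there are numbers
$\varepsilon_T\to0$, independent of the losses, such that $\nabla\Psi$ varies by
at most $\varepsilon_T$ on every segment $[\tht_t,\tht_{t+1}]$. For a mean value
point $\z$ of this segment,
\begin{align*}
  \Psi(\tht_{t+1})-\Psi(\tht_t)
  &=\ip{-\eta\g_t+\w_t}{\nabla\Psi(\z)}\\
  &\le-\eta\ip{\g_t}{\D(\x_t)}+\ip{\w_t}{\D(\x_{t+1})}
    +\varepsilon_T\bigl(\eta G+\norm{\w_t}_*\bigr).
\end{align*}
The middle term is nonpositive, by \eqref{eq:opt} at $\uu=\phi(\x_{t+1})$.
Therefore
\[
  \Reg_T(\phi)\le B\sqrt T
  +\varepsilon_T\Bigl(GT+\sqrt T\sum_{t=1}^T\norm{\w_t}_*\Bigr),
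\]
and it remains to show that $\sum_t\norm{\w_t}_*=O(\sqrt T)$.

For OGD, $\w_t$ is a side of the triangle in the proof of Theorem~\ref{thm:ogd},
so $\norm{\w_t}\le\eta G$. For mirror descent, let $K$ contain the closed ball of
radius $\delta>0$ about $\uu_0$. Maximizing the left side of \eqref{eq:opt} over
this ball gives
\begin{align*}
  \delta\norm{\w_t}_*
  &\le\ip{\w_t}{\uu_0-\x_{t+1}}\\
  &=\eta\ip{\g_t}{\uu_0-\x_{t+1}}
    +D_R(\uu_0,\x_t)-D_R(\uu_0,\x_{t+1})-D_R(\x_{t+1},\x_t),
\end{align*}
where the equality follows by expanding the three divergences. Summing and using
$D_R\ge0$, we obtain
$\delta\sum_t\norm{\w_t}_*\le G\sqrt T\diam K+D_R(\uu_0,\x_1)$.
\end{proof}

\subsection{Proof for Section~\ref{sec:loop}}\label{app:loop}

\begin{proof}[Proof of Theorem~\ref{thm:loop}]
Let $k:=\lceil\Lambda/(\eta G)\rceil$, $\gamma_j:=\gamma(j/k)$ and
$\vartheta_j:=\vartheta(j/k)$. At the state $(\gamma_j,\vartheta_j)$, use the
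loss $(\vartheta_j-\vartheta_{j+1})/\eta$, whose dual norm is at most $G$. The
next state is $(\gamma_{j+1},\vartheta_{j+1})$. For FTRL this is the update rule.
For mirror descent it holds because the strongly convex objective has zero
gradient at $\gamma_{j+1}\in K$.

One lap of $k$ rounds therefore earns
\[
  \frac1\eta\sum_{j=0}^{k-1}\ip{\vartheta_j-\vartheta_{j+1}}{\D(\gamma_j)}
  \ge\frac{c_0-\Lambda\,\omega(1/k)}{\eta},
\]
where $\omega$ is the modulus of continuity of $\D\circ\gamma$. For small $\eta$,
this is at least $c_0/(2\eta)$, and $k\le2\Lambda/(\eta G)$. Run
$\lfloor T/k\rfloor\ge\eta GT/(2\Lambda)-1$ laps and use zero losses afterwards.
This proves the bound.

For OGD and FTRL the set of dual states, $K$ or $\Theta$, is convex. From any
initial state, the same rule for the losses moves the dual state along a segment
to $\vartheta(0)$ in $O(1/\eta)$ steps of length at most $\eta G$. The field is
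bounded on that segment, so these rounds lower the bound by $O(1/\eta)$.
\end{proof}

\end{document}
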